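# Solvability Horizons for Optimal Finite-Time Distributed Linear Averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*— The optimal finite-time distributed linear averaging (OFTDLA) problem asks for an averaging matrix on a graph with $q$ nodes that minimizes a quadratic cost over the horizon $N=q-1$. We show that this problem can have no solution, because it can pay to disconnect the network, and we determine how far the horizon must be extended. If the cost matrices and the initial covariance have spectra in a fixed interval $[1,\kappa]$ with $\kappa\ge 11$, the horizon that guarantees a solution on every connected graph is $\Theta(q^2)$, with no sign or symmetry restriction on the weights. For identity cost matrices and covariance, we obtain sharp constants on trees, and on all graphs when the edge weights are symmetric and nonnegative. In that setting, with degrees at most $\Delta$ and $\Delta\ge3$, it suffices that $N+1\ge\min\{q\sqrt{(\Delta-1)/32},\,q^{3/2}/8\}$. In particular, for identity data the horizon $q-1$ suffices on every tree of maximum degree at most 33 and fails on a tree of maximum degree 34.**

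## I. Introduction

In distributed averaging, the nodes of a network compute the mean of their initial values by repeatedly combining the values of their neighbors. The weights can be designed for the asymptotic convergence rate [2], for the steady-state deviation under noise [3], or for an infinite-horizon quadratic cost [4]. For any averaging matrix, each of the $q$ nodes can recover the exact mean from its own first $q$ values [5]. This led Hui [1] to pose the *optimal finite-time distributed linear averaging* (OFTDLA) problem, in which a quadratic cost is summed only up to time $N=q-1$.

Reformulations of this problem are studied in [1], but the existence of a solution is not addressed. The infinite-horizon cost of [3] blows up as the iteration loses convergence. A finite-horizon cost stays bounded, so its infimum may be reached only by weights that do not average. Other criteria for transient performance appear in [6] and [7]. The closest is the single term $\operatorname{tr}W^p$ of [7], whose minimizer is also not guaranteed to converge. Existence of optimal semistable controllers is studied in [8] for a continuous-time, infinite-horizon problem. To our knowledge, no bounds have been published on the horizon that makes the OFTDLA problem solvable.

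In this paper, we give matching upper and lower bounds in two settings. For data with spectra in a fixed interval $[1,\kappa]$, $\kappa\ge11$, the required horizon is $\Theta(q^2)$ over all connected graphs with unrestricted weights. The lower bound uses trees of maximum degree four and rank-one perturbations of the identity. For identity data on trees, or on general graphs with symmetric nonnegative edge weights, the required horizon is $(1+o(1))q^{3/2}/8$. Under a degree bound $\Delta\ge3$, the condition $32(N+1)^2\ge(\Delta-1)q^2$ is then sufficient, and $\Delta-1$ cannot be replaced by $\Delta-2$ for any $\Delta\ge34$.

The paper is organized as follows. Section II formulates the problem. Section III derives optimality conditions for identity data. Section IV gives horizons that guarantee solvability. Section V shows that the bounds for identity data are sharp, and Section VI proves the quadratic lower bound. Section VII concludes.

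## II. Problem Formulation: Solvability of the OFTDLA Problem

We write $\delta_i$ for the $i$th unit vector, $\mathbf 1_S$ for the indicator vector of a set $S$, $\mathbf 1$ for the vector of ones, and $\Pi=\mathbf 1\mathbf 1^{\mathrm T}/q$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_{\mathrm F}$, and the group inverse by $(\cdot)^\#$. Matrix inequalities refer to the semidefinite order. The horizon $N$ is a positive integer, and $n\triangleq N+1$ throughout.

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $q\ge2$ nodes, and consider the iteration $x(t+1)=Wx(t)$. Let $\mathcal W$ be the set of real matrices whose off-diagonal entries vanish outside $\mathcal E$ and which satisfy $W\mathbf 1=\mathbf 1$ and $\mathbf 1^{\mathrm T}W=\mathbf 1^{\mathrm T}$. A matrix $W\in\mathcal W$ is *averaging* if $W^t\to\Pi$, or equivalently, if $W-\Pi$ has spectral radius less than one [2].

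As in [1, Sec. III], let $x(0)$ have mean zero and covariance $V$. With $Z_t\triangleq W^t-\Pi$, the expected cost of [1] is

$$J_N(W)=\sum_{t=0}^N\operatorname{tr}\big[(Z_t^{\mathrm T}QZ_t+Z_{t+1}^{\mathrm T}RZ_{t+1})V\big],\tag{1}$$

where $Q\ge0$ and $R>0$. By *identity data* we mean $Q=R=V=I$.

*Definition 2.1:* The OFTDLA problem is *solvable at horizon $N$* if $J_N$ attains its infimum over the averaging matrices.

*Remark 2.1:* The constraint is written in [1] as semistability of $W\in\mathcal W$, which also admits matrices such as $I$ that do not average. If the problem is not solvable in our sense, then no minimizer under that weaker constraint is averaging.

For an edge $e=\{i,j\}$, let $b_e=\delta_i-\delta_j$, with either orientation. Define

$$\mathcal L\triangleq\Big\{W=I-L:\ L=\sum_{e\in\mathcal E}w_eb_eb_e^{\mathrm T},\ w_e\ge0,\ L\le2I\Big\}.$$

The *support* of $W\in\mathcal L$ is the graph on $\mathcal V$ formed by the edges with $w_e>0$. The *restricted problem* is to minimize $J_N$ over the averaging matrices in $\mathcal L$.

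*Lemma 2.1:* The following statements hold.

*i*) The set $\mathcal L$ is compact, convex, and closed under decreasing the weights, and $w_e\le1$ on $\mathcal L$. A matrix in $\mathcal L$ is averaging if and only if its support is connected and $-1$ is not an eigenvalue. Such matrices are dense in $\mathcal L$.

*ii*) If $\mathcal G$ is a tree, every averaging matrix lies in $\mathcal L$. Hence, the restricted problem is the OFTDLA problem.

*iii*) Suppose that the support is a tree. Let $S_e$ be one side of its edge $e$, $s_e=|S_e|$, and $h_e=(I-\Pi)\mathbf 1_{S_e}$. Then

$$w_eL^\#b_e=\pm h_e,\qquad L^\#=\sum_e\frac{h_eh_e^{\mathrm T}}{w_e},\qquad\|h_e\|^2=\frac{s_e(q-s_e)}{q}.\tag{2}$$

If the support is a forest, this applies to each component.

*Proof:* *i*) We have $4w_e\le b_e^{\mathrm T}Lb_e\le4$, and the null space of $L$ is spanned by the indicators of the components of the support. For density, take convex combinations with a matrix whose weights are all small and positive. The rest is immediate.

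*ii*) For $e=\{i,j\}$, the identity $\mathbf 1_{S_e}^{\mathrm T}W\mathbf 1=\mathbf 1^{\mathrm T}W\mathbf 1_{S_e}$ gives $W_{(i,j)}=W_{(j,i)}$. Convergence gives $0\le L\le2I$, and so $w_e=\mathbf 1_{S_e}^{\mathrm T}L\mathbf 1_{S_e}\ge0$.

*iii*) These standard formulas (cf. [9]) follow from $L\mathbf 1_{S_e}=\pm w_eb_e$ and $L^\#=L^\#LL^\#$. ■

## III. Necessary Conditions for Optimality

In this section, the data are the identity. Let $c_0=c_n=1$ and $c_t=2$ for $0<t<n$, so that $\sum_tc_t=2n$ and $\sum_t tc_t=n^2$. For $W\in\mathcal L$,

$$J_N(W)=\operatorname{tr}f(W)-2n,\qquad f(\lambda)\triangleq\sum_{t=0}^nc_t\lambda^{2t}.$$

The derivative $f'$ is odd and increasing, and $f'(1)=2n^2$.

The function $\operatorname{tr}W^{2t}$ is convex on symmetric matrices, and strictly convex for $t=1$. Hence, $J_N$ has a unique minimizer $W_*$ over $\mathcal L$, which is invariant under the automorphisms of $\mathcal G$. By Lemma 2.1, the restricted problem is solvable if and only if $W_*$ is averaging.

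*Lemma 3.1:* Let $\theta(x)\triangleq1-(1+x)\exp(-x)$, which is increasing for $x\ge0$. For $0<\gamma\le1$,

$$\gamma f'(1-\gamma)<n,\qquad\theta(2n\gamma)-2\gamma\le\gamma^2f'(1-\gamma)<1.\tag{3}$$

*Proof:* Let $\lambda=1-\gamma$. For $k\ge2$, we have $\gamma k\lambda^{k-1}\le(1-1/k)^{k-1}\le1/2$. Summing over the terms of $f$ gives the first bound.

Next, $f=(1-\lambda^{2n})g$, where $g=(1+\lambda^2)/(1-\lambda^2)$. Thus,

$$f'=(1-\lambda^{2n})g'-2n\lambda^{2n-1}g,\qquad g'=\frac1{\gamma^2}-\frac1{(2-\gamma)^2},\tag{4}$$

which gives $\gamma^2f'<1$. The lower bound is trivial for $\gamma\ge1/2$. For $\gamma<1/2$, let $x=2n\gamma$. Since $\lambda^{2n}\le\exp(-x)$ and $\gamma g/\lambda\le1+2\gamma$,

$$\gamma^2f'\ge(1-\gamma^2)(1-\exp(-x))-(1+2\gamma)x\exp(-x)\ge\theta(x)-2\gamma.\qquad■$$

Write $W_*=I-L$, and split $M\triangleq f'(W_*)=M_+-M_-$ into its positive and negative parts. Define $v_i\triangleq\|M_-^{1/2}\delta_i\|$. The next result compares the edge lengths of two Euclidean embeddings of the graph, in the spirit of the dual problem in [10].

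*Lemma 3.2:* If $n\ge q/4$, then $-1\notin\operatorname{spec}(W_*)$, and

$$\|M_+^{1/2}b_e\|\le\|M_-^{1/2}b_e\|,\qquad e\in\mathcal E,\tag{5}$$

with equality whenever $w_e>0$.

*Proof:* Scaling all weights down is feasible, so $\sum_\lambda(1-\lambda)f'(\lambda)\ge0$, where the sum runs over the eigenvalues of $W_*$. Each term is less than $n$ by (3), and an eigenvalue $-1$ would contribute $-4n^2$. This is impossible when $4n\ge q$.

Hence, every weight can be increased slightly, and every positive weight can be decreased. The result follows from $\partial J_N/\partial w_e=-b_e^{\mathrm T}Mb_e$. ■

The following estimate is the source of the sharp constants.

*Lemma 3.3:* Let $n\ge q/4$. Suppose that node $i$ has degree $d_i$ in the support of $W_*$ and lies in a component with $a_i$ nodes. Then

$$2v_i\le1+\sum_{e\ni i}w_e\|L^\#b_e\|,\qquad4v_i^2\le d_ia_i.\tag{6}$$

The second inequality is strict if $a_i\ge2$.

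*Proof:* Let $K$ be the component of $i$, $a=a_i$, and $d=d_i$. If $a=1$, then $v_i=0$, so assume that $a\ge2$. Orient the support edges at $i$ as $b_e=\delta_i-\delta_j$. Then

$$2\delta_i=(I+W_*)\delta_i+\sum_{e\ni i}w_eb_e.$$

By (3), the matrix $M_-^{1/2}(I+W_*)$ has norm less than one, and it annihilates $\mathbf 1_K$. For a support edge, $b_e$ lies in the range of $L$, so Lemma 3.2 and (3) give $\|M_-^{1/2}b_e\|=\|M_+^{1/2}b_e\|\le\|L^\#b_e\|$. Therefore,

$$2v_i<\sqrt{1-1/a}+\sum_{e\ni i}w_e\|L^\#b_e\|,\tag{7}$$

which proves the first inequality.

For each support edge $e$ at $i$, let $p_e$ be the solution of $Lp_e=-w_eb_e$ that vanishes outside $K\setminus\{i\}$. The principal submatrix of $L$ on $K\setminus\{i\}$ is a nonsingular M-matrix, so $p_e$ has nonnegative entries. By uniqueness, $\sum_ep_e=\mathbf 1_K-\delta_i$. Hence, $\sum_e\|p_e\|^2\le a-1$ and $\sum_e\mathbf 1^{\mathrm T}p_e=a-1$.

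Since $w_e^2\|L^\#b_e\|^2=\|p_e\|^2-(\mathbf 1^{\mathrm T}p_e)^2/a$, the Cauchy-Schwarz inequality gives

$$\Big(\sum_{e\ni i}w_e\|L^\#b_e\|\Big)^2\le d(a-1)-\frac{(a-1)^2}a=\Big(1-\frac1a\Big)(da-a+1).$$

Substituting into (7) and applying the same inequality again,

$$2v_i<\sqrt{1/a}\,\sqrt{a-1}+\sqrt{1-1/a}\,\sqrt{da-a+1}\le\sqrt{da}.\qquad■$$

## IV. Sufficient Conditions for Solvability

*Theorem 4.1:* Let the data be the identity, and let all degrees of $\mathcal G$ be at most $\Delta$, where $\Delta\ge3$. If

$$32n^2\ge(\Delta-1)q^2\qquad\text{or}\qquad64n^2\ge q^3,\tag{8}$$

then the restricted problem has a unique solution. If $\mathcal G$ is a tree, so does the OFTDLA problem.

*Proof:* Since $n\ge2$, either condition implies $n\ge q/4$. By Lemma 3.2, it remains to show that the support of $W_*$ is connected.

Suppose it is not. Then some edge $\{i,j\}\in\mathcal E$ joins two components, of sizes $a_i$ and $a_j$. The matrices $M_\pm$ are block diagonal with respect to the components, and the indicator of each component is an eigenvector of $M_+$ with eigenvalue $2n^2$. Thus, (5) and (6) give

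$$2n^2\Big(\frac1{a_i}+\frac1{a_j}\Big)\le v_i^2+v_j^2<\frac{d_ia_i+d_ja_j}4.$$

The last inequality is strict because the first rules out $a_i=a_j=1$.

Since $d_i,d_j\le\Delta-1$, we obtain $8n^2<(\Delta-1)a_ia_j\le(\Delta-1)q^2/4$. Since $d_i<a_i$ and $d_j<a_j$, we also obtain

$$8n^2(a_i+a_j)<a_ia_j(a_i^2+a_j^2)\le(a_i+a_j)^4/8,$$

and so $64n^2<q^3$. Both conditions in (8) fail, which is a contradiction. ■

For general data and unrestricted weights, a quadratic horizon suffices.

*Theorem 4.2:* Let $I\le Q,R,V\le\kappa I$. If $2n>\kappa^2(q-1)^2$, then the OFTDLA problem is solvable on every connected graph with $q$ nodes.

*Proof:* For every $W\in\mathcal W$,

$$\sum_tc_t\|Z_t\|_{\mathrm F}^2\le J_N(W)\le\kappa^2\sum_tc_t\|Z_t\|_{\mathrm F}^2.$$

In particular, $J_N$ is coercive and has a minimizer over $\mathcal W$. If $W$ is not averaging, then $\|Z_t\|_{\mathrm F}\ge1$ for all $t$, and so $J_N(W)\ge2n$. It therefore suffices to find one matrix with cost at most $\kappa^2(q-1)^2$.

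On a spanning tree, set $w_e=s_e(q-s_e)/(q(q-1))$. If $e=\{i,j\}$ and $j\in S_e$, the Cauchy-Schwarz inequality gives

$$w_e(x_i-x_j)^2\le\frac{s_ex_i^2+(q-s_e)x_j^2}{q-1}.$$

The sizes of the branches at each node add up to $q-1$, so summing over the edges yields $L\le I$. Hence, the eigenvalues $\lambda\ne1$ of $W$ lie in $[0,1)$, where $f(\lambda)\le g(\lambda)\le1/(1-\lambda)$. By (2), $J_N(W)\le\kappa^2\operatorname{tr}L^\#=\kappa^2(q-1)^2$. ■

*Remark 4.1:* For singular $V$, there may be no solvable horizon. On the path with four nodes, take $x(0)=\pm[1,-1,1,-1]^{\mathrm T}$. The weights $(1/2,0,1/2)$ give $x(1)=0$. Every averaging matrix gives $x_1(1)+x_2(1)\ne0$ and hence a larger cost. By Lemma 2.1, the infimum is not attained for any $N$.

## V. Sharpness of the Conditions for Identity Data

In this section, the data are again the identity. The *double* of a tree $\mathcal T$ with root $o$ consists of two copies of $\mathcal T$ and an edge joining their roots.

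*Lemma 5.1:* Let $W_*$ be the minimizer for $\mathcal T$ at horizon $N$, and let $M=f'(W_*)$. If $M_{(o,o)}\le0$, then the OFTDLA problem on the double of $\mathcal T$ is not solvable at horizon $N$.

*Proof:* Every matrix in $\mathcal L$ for the double has the form $W=\operatorname{diag}(W_1,W_2)-wbb^{\mathrm T}$, where $W_1,W_2$ lie in $\mathcal L$ for $\mathcal T$, $w\ge0$, and $b$ corresponds to the new edge. By convexity,

$$\operatorname{tr}f(W)-2\operatorname{tr}f(W_*)\ge\sum_{k=1}^2\operatorname{tr}[M(W_k-W_*)]-2wM_{(o,o)}.$$

Both traces on the right are nonnegative by optimality of $W_*$. Thus, the unique minimizer for the double is $\operatorname{diag}(W_*,W_*)$, which is not averaging. ■

*Theorem 5.1:* Let $\Delta\ge34$. Consider the double of the star with $\Delta$ nodes, rooted at its center, which has $q=2\Delta$ nodes and maximum degree $\Delta$. If $32n^2\le(\Delta-2)q^2$, then the OFTDLA problem with identity data is not solvable on this tree.

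*Proof:* Let $a=\Delta$. By symmetry, the minimizer for the star has a single weight $w\in[0,2/a]$. Its eigenvalues are $1$, $1-w$ with multiplicity $a-2$, and $-\mu$, where $\mu=aw-1$. Moreover, $aM_{(o,o)}=f'(1)-(a-1)f'(\mu)$.

Let $\lambda_0=(a-1)/(a+1)$. If $w\ge2/(a+1)$, then $\mu\ge\lambda_0$. Otherwise, $w$ can be increased, and optimality gives $af'(\mu)\ge(a-2)f'(1-w)\ge(a-2)f'(\lambda_0)$. In both cases, Lemma 5.1 applies provided that

$$\frac{(a-1)(a-2)}af'(\lambda_0)\ge f'(1).\tag{9}$$

The ratio $f'(\lambda_0)/f'(1)$ is a weighted mean of powers of $\lambda_0$. Increasing $n$ adds weight only to the largest exponent and to a larger one, so this ratio is nonincreasing in $n$. It therefore suffices to verify (9) for $n=\lfloor a\sqrt{(a-2)/8}\rfloor$.

Let $x=4n/a$. Since $a\ge34$, we have $x\ge8$ and $x\ge\sqrt{2a-4}-4/a\ge\sqrt a$. At $\lambda_0$,

$$g'=\frac{(a-1)(a+1)^3}{4a^2},\qquad\frac{2ng}{\lambda_0g'}=x\,\frac{a^2(a^2+1)}{(a^2-1)^2}\le1.01x,\qquad\lambda_0^{2n}\le\exp(-x).$$

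For $x\ge8$, we have $(1+1.01x)\exp(-x)\le1/(2x^2)\le1/(2a)$. Hence, (4) gives $f'(\lambda_0)\ge(1-1/(2a))g'$, and the left side of (9) is at least

$$\frac{(a-2)a^2}4\Big(1-\frac1{a^2}\Big)^2\Big(1+\frac1a\Big)\Big(1-\frac1{2a}\Big)\ge\frac{(a-2)a^2}4\ge2n^2.\qquad■$$

The degree of a double star grows with its size. Next, we show that Theorem 4.1 remains nearly exact for fixed degree.

*Theorem 5.2:* For every $\Delta\ge35$, there are arbitrarily large trees of maximum degree $\Delta$ on which the OFTDLA problem with identity data is not solvable whenever $n\ge q$ and $32n^2\le(\Delta-3)q^2$.

*Proof:* Let $d=\Delta-1$. Let the root $o$ of $\mathcal T$ have $d$ branches, each a complete 4-ary tree with $h$ levels and $m$ nodes. Then $\mathcal T$ has $a=dm+1$ nodes, and its double has $q=2a$ nodes. The hypotheses say that $n=\beta a$ with $\beta\ge2$ and $8\beta^2\le d-2$.

We verify the condition of Lemma 5.1 as $h\to\infty$, with implied constants depending only on $d$. By symmetry, the weights of $W_*$ are constant on each level. Let $B$ be the principal submatrix of $L$ on one branch, and set

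$$\gamma_0=\frac{11}{8a},\qquad\theta_0=\theta(2n\gamma_0)=\theta(2.75\beta)>0.97.$$

First, we show that $B\ge\gamma_0I$. A node $i$ at depth $k\ge1$ has a subtree of size $s_k\le4^{1-k}m$. By (2) and (6), $2v_i\le1+3\sqrt{s_k}$, while $2v_o\le\sqrt{da}$. Summing (5) along the path from $o$ to any node $i$ gives

$$\|M_+^{1/2}(\delta_i-\delta_o)\|\le\tfrac12\sqrt{da}+6\sqrt m+h.$$

Since $d\ge34$, it follows that

$$\sum_i\|M_+^{1/2}(\delta_i-\delta_o)\|^2\le\Big(\frac{(d+12)^2}{4d}+o(1)\Big)a^2\le(0.48+o(1))(d-1)a^2.$$

Each eigenvector of $B$ yields $d-1$ orthonormal eigenvectors of $L$ that have the same eigenvalue and vanish at $o$. If $B$ had an eigenvalue below $\gamma_0$, the same sum would be at least $(d-1)f'(1-\gamma_0)$. By (3), this is at least $(0.51-o(1))(d-1)a^2$, a contradiction. Thus, $B\ge\gamma_0I$. By interlacing, the second smallest eigenvalue of $L$ is at least $\gamma_0$, and so all weights are positive.

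Next, we bound $(M_+)_{(o,o)}$. By (3), $\gamma^{-2}\le2f'(1-\gamma)$ for $\gamma_0\le\gamma\le1/5$. For an edge $e=\{i,j\}$ between depths $k-1$ and $k$, (2) and (5) therefore give

$$\frac{s_k}{2w_e^2}\le\|L^\#b_e\|^2\le2(v_i+v_j)^2+50=O(s_k).$$

Hence, $1/w_e=O(1)$. Take $S_e$ to be the subtree below $e$. For the edges of level $k$, we have $|h_e^{\mathrm T}\delta_o|=O(4^{-k})$. The sum of their vectors $h_e$ is, up to sign, the centered indicator of the nodes at depth less than $k$, and so has norm $O(2^k)$. Now (2) gives $\|L^\#\delta_o\|=O(1)$, and (3) gives

$$(M_+)_{(o,o)}\le2n^2/a+O(1).\tag{10}$$

Let $e$ be an edge at $o$, oriented away from $o$, with weight $w$. The vector $L\delta_o/d$ is the same on all branches. The vector $wb_e-L\delta_o/d$ vanishes at $o$, equals $(1/d-1)B\mathbf 1$ on the branch of $e$, and equals $B\mathbf 1/d$ on the other branches. These two vectors lie in orthogonal $L$-invariant subspaces. Thus, $b_e^{\mathrm T}Mb_e=0$ becomes

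$$(LML)_{(o,o)}=-d(d-1)\,\mathbf 1^{\mathrm T}B^2f'(I-B)\mathbf 1.\tag{11}$$

Split $f'(I-B)=H_+-H_-$ into its positive and negative parts. Since $\mathbf 1^{\mathrm T}B\mathbf 1=w\le1$, the projection of $\mathbf 1$ onto the eigenvalues of $B$ above $a^{-1/2}$ has squared norm at most $\sqrt a$. By (3),

$$\mathbf 1^{\mathrm T}B^2H_+\mathbf 1\ge(\theta_0-o(1))m.$$

To bound $\zeta\triangleq\mathbf 1^{\mathrm T}B^2H_-\mathbf 1$, let $\xi=H_-B\mathbf 1$. Apply $2I-L\ge0$ to the vector that equals $-\zeta$ at $o$ and $\xi$ on every branch. This gives $(2d-2)\zeta^2\le d\,\xi^{\mathrm T}(2I-B)\xi$, and so $\zeta^2\le\zeta\|(2I-B)H_-\|$. By (3),

$$\zeta\le\|H_-\|^{1/2}\le(\operatorname{tr}M_-)^{1/2}=\Big(\sum_iv_i^2\Big)^{1/2}=O(\sqrt{ah})=o(a).$$

Finally, $4M\le LML+4M_+$ because $0\le L\le2I$. Combining (10), (11), and $d-1\ge8\beta^2+1$,

$$\frac{4M_{(o,o)}}a\le8\beta^2-(d-1)\theta_0+o(1)\le(8\beta^2+1)(1-\theta_0)-1+o(1).$$

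The product $(8\beta^2+1)(1+2.75\beta)\exp(-2.75\beta)$ is less than $0.88$ at $\beta=2$ and decreases for $\beta\ge2$. Hence, $M_{(o,o)}<0$ for large $h$. ■

*Corollary 5.1:* For identity data, the following statements hold.

*i*) At $N=q-1$, the OFTDLA problem is solvable on every tree of maximum degree at most 33. It is not solvable on a tree with 68 nodes and maximum degree 34, nor on infinitely many trees of maximum degree 35.

*ii*) The least horizon from which the problem is solvable on all trees with at most $q$ nodes is $(1+o(1))q^{3/2}/8$. The same holds for the restricted problem on all connected graphs.

*Proof:* For *i*), set $n=q$ in Theorems 4.1, 5.1, and 5.2. For *ii*), use Theorem 4.1, and Theorem 5.1 with $\Delta=\lfloor q/2\rfloor$. ■

## VI. A Quadratic Lower Bound for Well-Conditioned Data

On trees of bounded degree, Theorem 4.1 requires only a linear horizon. We now show that a bounded change of the data raises the requirement to the order of Theorem 4.2. A long path forces one mode to persist over the whole horizon, and the data reward keeping a second mode as well. The construction relies on the fact that $QV+VQ$ can be indefinite for positive definite $Q$ and $V$ [11].

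Let $A$, $B$, and $C$ be binary trees with $m\ge3$ nodes each, in which the two subtrees of every node differ in size by at most one. Denote their roots by $o_A$, $o_B$, and $o_C$. Join $o_A$ to $o_B$ by an edge $e_0$, and join $o_B$ to $o_C$ by a path with $\ell\ge1$ interior nodes. The resulting tree has $q=3m+\ell$ nodes and maximum degree four.

Let $\mathcal U$ be the two-dimensional space of vectors that are orthogonal to $\mathbf 1$, constant on each of $A$, $B$, and $C$, and affine along the path. Let $P$ be the orthogonal projection onto $\mathcal U$, and put

$$b=\delta_{o_A}-\delta_{o_B},\qquad\sigma=\|Pb\|,\qquad u_1=Pb/\sigma.$$

Complete $u_1$ to an orthonormal basis $u_1,u_2$ of $\mathcal U$, so that $b^{\mathrm T}u_1=\sigma$ and $b^{\mathrm T}u_2=0$. With $y=u_1+2u_2$ and $z=u_1-2u_2$, define

$$Q=R=I+2yy^{\mathrm T},\qquad V=I+2zz^{\mathrm T}.\tag{12}$$

The eigenvalues of these matrices are 1 and 11.

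*Theorem 6.1:* There is an absolute constant $\eta\in(0,1)$ such that the OFTDLA problem on this tree with the data (12) is not solvable whenever

$$\ell^2+m\log m\le\eta n\qquad\text{and}\qquad n\le\eta m\ell.$$

*Proof:* Suppose not. Then there is a sequence of instances, each with a solution $W=I-L\in\mathcal L$, along which $\ell^2+m\log m=o(n)$ and $n=o(m\ell)$. In particular, $\ell=o(m)$. All asymptotic notation refers to this sequence. Let $w>0$ be the weight of $e_0$. We will show that $\partial J_N/\partial w>0$.

Let $\bar b=(\mathbf 1_A-\mathbf 1_B)/m$. Then $Pb=P\bar b$, and $\bar b$ is within $\sqrt\ell/m$ of $\mathcal U$. Hence, $\sigma=(1+o(1))\|\bar b\|$, where $\|\bar b\|^2=2/m$. Since all weights are at most one,

$$u^{\mathrm T}Lu\le w(b^{\mathrm T}u)^2+\frac{4\|u\|^2}{m\ell},\qquad u\in\mathcal U.\tag{13}$$

Since $|1-\lambda^t|\le\min\{2,t(1-\lambda)\}$ on $[-1,1]$, we also have

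$$\|x-W^tx\|^2\le2t\,x^{\mathrm T}Lx,\qquad x\in\mathbb R^q.\tag{14}$$

*Step 1: $Z_t$ is close to $P$ on average.* For symmetric $W$, we have $J_N=\sum_tc_t\varphi(Z_t)$, where

$$\varphi(Z)=\|Q^{1/2}ZV^{1/2}\|_{\mathrm F}^2=\|Z\|_{\mathrm F}^2+2\|Zy\|^2+2\|Zz\|^2+4(y^{\mathrm T}Zz)^2.\tag{15}$$

Direct substitution gives

$$\varphi(p\,u_1u_1^{\mathrm T}+u_2u_2^{\mathrm T})=58+14(1-p)+9(1-p)^2.\tag{16}$$

For comparison, let $W_0=I-L_0$ have weight zero on $e_0$ and on the path edge at $o_C$, and weight $1/8$ elsewhere. Then $0\le L_0\le I$. Because $\ell=o(m)$, the rank-three projection $P_0$ onto the null space of $L_0$ satisfies $\|P_0-\Pi-P\|_{\mathrm F}=o(1)$. Root the three components at $o_A$, $o_B$, and $o_C$. By (2), $\operatorname{tr}L_0^\#$ is at most eight times the sum of the depths of the nodes, so

$$\sum_{t\ge0}\|W_0^t-P_0\|_{\mathrm F}^2\le\operatorname{tr}L_0^\#=O(m\log m+\ell^2)=o(n).$$

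Since $\varphi(P)=58$, Lemma 2.1 gives $J_N(W)\le J_N(W_0)=2n(58+o(1))$.

On the other hand, (13) and (14) give $\|Z_tu_2-u_2\|=o(1)$ uniformly for $t\le n$. Thus, $PZ_tP=p_tu_1u_1^{\mathrm T}+u_2u_2^{\mathrm T}+o(1)$ with $|p_t|\le1$. By (15) and (16),

$$\varphi(Z_t)\ge\varphi(PZ_tP)+\|Z_t-PZ_tP\|_{\mathrm F}^2\ge58+\|Z_t-P\|_{\mathrm F}^2-o(1).$$

Comparing the two bounds yields

$$\sum_{t=0}^n\|Z_t-P\|_{\mathrm F}^2=o(n).\tag{17}$$

*Step 2: Each of $o_A$ and $o_B$ follows the mean of its tree.* By (17), there is a time $t=o(n)$ with $\|W^t-\Pi-P\|=o(1)$. Given $x\in\mathbb R^q$, let $\tilde x$ have entries $x_i-x_{o_A}$ on one of the two branches of $A$ at $o_A$, and zeros elsewhere. Then $\tilde x^{\mathrm T}L\tilde x\le x^{\mathrm T}Lx$.

This branch has at most $m/2$ nodes, and vectors in the range of $\Pi+P$ are constant on $A$. Hence, $\|(\Pi+P)\tilde x\|\le\|\tilde x\|/\sqrt2$, and (14) gives

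$$\big(1-1/\sqrt2-o(1)\big)\|\tilde x\|\le\|\tilde x-W^t\tilde x\|\le o(1)\sqrt{n\,x^{\mathrm T}Lx}.$$

The same holds for the other branch of $A$ and for both branches of $B$. Since $(b-\bar b)^{\mathrm T}x$ is a signed sum of the four quantities $\mathbf 1^{\mathrm T}\tilde x/m$,

$$|(b-\bar b)^{\mathrm T}x|\le o(\sigma)\sqrt{n\,x^{\mathrm T}Lx}\tag{18}$$

uniformly in $x$. With $Y\triangleq(I+nL)^{-1}$, it follows that

$$b^{\mathrm T}Yb=\max_{x\ne0}\frac{(b^{\mathrm T}x)^2}{\|x\|^2+n\,x^{\mathrm T}Lx}\le(1+o(1))\sigma^2.\tag{19}$$

*Step 3: The weight $w$ is small.* By (17), there is an odd $t\in[n/2,n]$ with $u_1^{\mathrm T}W^tu_1=1-o(1)$. Let $x$ be the projection of $W^tu_1$ onto the eigenspaces of $W$ with positive eigenvalues. Then $\|x\|\le1$ and $u_1^{\mathrm T}x\ge1-o(1)$, so $\|x-u_1\|=o(1)$.

On $[0,1]$, we have $n(1-\lambda)\lambda^{2t}\le1-\lambda^{2t}$. Hence, $n\,x^{\mathrm T}Lx\le1-\|x\|^2=o(1)$. Now (18) gives $b^{\mathrm T}x=(1+o(1))\sigma$. Since $w(b^{\mathrm T}x)^2\le x^{\mathrm T}Lx$, we conclude that $nw\sigma^2=o(1)$. By (13),

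$$n\,y^{\mathrm T}Ly=o(1),\qquad n\,z^{\mathrm T}Lz=o(1).\tag{20}$$

*Step 4: The derivative is positive.* Let $\alpha_r=y^{\mathrm T}W^rb$ and $\beta_r=z^{\mathrm T}W^rb$, so that $\alpha_0=\beta_0=\sigma$. For $r\le2n$ and $\lambda=1-\gamma\in[-1,1]$,

$$(1-\lambda^r)^2(1+n\gamma)\le8n\gamma.$$

The Cauchy-Schwarz inequality in an eigenbasis of $W$, together with (19) and (20), therefore gives

$$|\alpha_r-\sigma|^2\le8n\,(y^{\mathrm T}Ly)(b^{\mathrm T}Yb)=o(\sigma^2)$$

uniformly in $r\le2n$, and likewise for $\beta_r$. By (14) and (20), $y^{\mathrm T}W^tz=y^{\mathrm T}z+o(1)=-3+o(1)$ uniformly in $t\le n$. Finally, $f'(1-\gamma)\le\min\{2n^2,\gamma^{-2}\}\le4n^2/(1+n\gamma)$, so $f'(W)\le4n^2Y$.

Differentiating (15) with $\partial W/\partial w=-bb^{\mathrm T}$, and using $\sum_t tc_t=n^2$, we obtain

$$\begin{aligned}\frac{\partial J_N}{\partial w}&=-b^{\mathrm T}f'(W)b-2\sum_{t=1}^nc_t\sum_{r+s=2t-1}(\alpha_r\alpha_s+\beta_r\beta_s)\\&\quad-8\sum_{t=1}^nc_t\,(y^{\mathrm T}W^tz)\sum_{r+s=t-1}\alpha_r\beta_s\\&\ge(-4-8+24-o(1))\,n^2\sigma^2>0.\end{aligned}$$

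Decreasing $w$ slightly keeps $W$ averaging and lowers the cost. This contradicts the optimality of $W$. ■

*Corollary 6.1:* Let $N_*(q,\kappa)$ be the least positive integer such that the OFTDLA problem is solvable at every horizon $N\ge N_*(q,\kappa)$, on every connected graph with $q$ nodes, for all data with $I\le Q,R,V\le\kappa I$. There is an absolute constant $c>0$ such that, for $\kappa\ge11$ and all sufficiently large $q$,

$$cq^2\le N_*(q,\kappa)\le\kappa^2(q-1)^2/2.$$

*Proof:* The upper bound is Theorem 4.2. For the lower bound, choose $\ell=\eta^2q/8+O(1)$ so that $m=(q-\ell)/3$ is an integer, and let $n=\lfloor\eta m\ell\rfloor$. For large $q$, we have $m\ge q/4$, and hence $\eta n\ge(2-o(1))\ell^2\ge\ell^2+m\log m$. Theorem 6.1 applies, and $n$ is of order $q^2$. ■

## VII. Concluding Remarks

Although $q$ values suffice for a node to recover the average, a cost summed over those $q$ steps need not select an averaging matrix. For data with spectra in a fixed interval $[1,\kappa]$, $\kappa\ge11$, the design horizon must be of order $q^2$ in the worst case, and this order suffices. For identity data on trees, the worst-case horizon is asymptotic to $q^{3/2}/8$.

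Two cases remain open. For identity data with signed or nonsymmetric weights on general graphs, our results place the worst-case horizon only between $(1-o(1))q^{3/2}/8$ and $q^2/2$. We have also not determined the smallest $\kappa$ for which the quadratic lower bound holds.
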